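\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bn}{\boldsymbol{\eta}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
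\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Optimal Variance Exponent for Fitting Trigonometric and Exponential Surfaces in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RAIN-FIT estimates an implicit surface from $L$ noisy points by removing the bias from a matrix of polynomial, trigonometric or exponential features. This paper determines how far its asymptotic accuracy can be improved under isotropic Gaussian noise of variance $\sigma^2\ge1$. We assume that the noiseless points lie in a fixed ball and sample an open piece of a smooth, identifiable surface whose complex zero set is irreducible. We show that the local minimax mean squared error, multiplied by $L$ and in the limit $L\to\infty$, equals $e^{\kappa\sigma^2}$ up to a power of $\sigma$, whether or not the noise variance is known exactly. The exponent $\kappa$ is given by a variational formula in the frequencies of the surface. For generic coefficients, the exponent of RAIN-FIT is at least $4\kappa$. For trigonometric features it is exactly $8\kappa$, and a closed-form estimator that uses $\sigma$ and runs in time linear in $L$ attains $\kappa$.
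\end{abstract}

\section{Introduction}

An implicit surface is the zero set of a linear combination of known features. When points of the surface are observed with noise, the least squares estimate of the coefficients is biased. The RAIN-FIT algorithm of Sleem, Kiani and Lagoa \cite{rain} removes this bias for polynomial, trigonometric and exponential features, and it is consistent at every noise level. Removing the bias, however, inflates the variance. We ask how much of this inflation is due to the algorithm, and how much every estimator must suffer.

\subsection{Related Works}

For polynomial features, bias removal is known as adjusted least squares \cite{kmv,um}, and it converges at the rate $L^{-1/2}$ \cite{gmss}. Its variance is polynomial in the noise level. A polynomial dependence, $\sigma^6$, also appears in the sample complexity of the noisy curves studied by Lo and Khoo \cite{lokhoo}. Zou and Jacob \cite{zou} develop a sampling theory for trigonometric surfaces. For general features, \cite{rain} gives almost sure convergence and no lower bound.

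The closest statistical results concern regression with errors in variables. Stefanski \cite{stef} constructs unbiased estimates of entire functions of a Gaussian mean. Butucea and Taupin \cite{bt} multiply a least squares criterion by a weight before deconvolving it, and obtain the rate $L^{-1/2}$ for exponential and cosine regression. Our estimators use the same freedom to choose a multiplier. Tsiatis and Ma \cite{tm} describe the efficient score in such models through an integral equation. To our knowledge, the dependence of the resulting efficiency bound on the noise level has not been determined, even for a sine curve.

Our analytic tools are the Bargmann transform \cite{barg}, a division inequality going back to Malgrange \cite{mal}, Poletsky's disc formula \cite{pol} and H\"ormander's $\bar\partial$ estimate \cite{hor}. The use of plurisubharmonic envelopes for weighted $L^2$ extremal problems is familiar from Bergman kernel asymptotics \cite{ber}.

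\subsection{Key Contributions}

We consider Gaussian noise and noiseless points in a fixed ball, under the smoothness, identifiability and irreducibility conditions of Assumption~\ref{as:reg}. Let $V(\sigma)/L$ be the local asymptotic minimax mean squared error of the coefficients. Theorems~\ref{th:low} and~\ref{th:up} show that
\begin{equation}\label{eq:main}
c\,e^{\kappa\sigma^2}\le V(\sigma)\le C\sigma^pe^{\kappa\sigma^2},\qquad\sigma\ge1 .
\end{equation}
Here $\kappa$ is the largest energy that a periodic function can have in its positive Fourier modes, if its values are frequencies of the surface. The lower bound holds for all estimators. The upper bound remains true when the noise variance is an additional local parameter.

Theorem~\ref{th:rain} shows that, for generic coefficients, RAIN-FIT has exponent $4\rho^2$, where $\rho$ is the largest length of a feature frequency. We always have $\kappa\le\rho^2$, and for trigonometric features with generic coefficients we have $\kappa=\rho^2/2$. Up to powers of $\sigma$, the asymptotic variance of RAIN-FIT on such surfaces can therefore be reduced to its eighth root, and no further. When oscillating and growing features are mixed, other constants arise. For the mode shapes of a beam, we find $\kappa=(\frac12+\frac4{\pi^2}G_{\rm Cat})\rho^2$, where $G_{\rm Cat}$ is Catalan's constant.

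\textbf{Notation:} Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. On $\C^n$, the product $\bo\cdot\bz=\sum_j\omega_jz_j$ is bilinear. The density of $\mathcal N(\mathbf 0,s\mathbf I)$ is $\varphi_s$. Angle brackets $\langle\cdot\rangle$ denote the average over $\theta\in[-\pi,\pi]$. For unit vectors, $d(\hat\ba,\ba)=\min_\pm\|\hat\ba\pm\ba\|$. The positive constants $c,C,p$ may change from line to line. They may depend on the features, the ball and the reference surface and design, but never on $\sigma$ or $L$. We write $C_\sigma$ for a constant that may also depend on $\sigma$. Throughout, $\sigma\ge1$.

\section{Surface Learning in Gaussian Noise}

\subsection{Features and Data}

The separation property required in \cite{rain} makes the span of the features invariant under translations. Continuous functions with this property are exponential polynomials \cite{eng}. We work with that whole class.

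\begin{assumption}\label{as:feat}
The features $\bb=[b_1,\dots,b_N]^\top$, $N\ge2$, are linearly independent and real on $\R^n$, and
\[
\bb(\bz)=\sum_{\bo\in\Omega}\mathbf p_{\bo}(\bz)e^{\bo\cdot\bz},
\]
where $\Omega\subset\C^n$ is finite and each $\mathbf p_{\bo}$ is a nonzero vector of polynomials.
\end{assumption}

This assumption is in force throughout. The \emph{frequencies} of an exponential polynomial are the vectors $\bo$ that occur in it with a nonzero polynomial. We put $\rho=\max_{\bo\in\Omega}\|\bo\|$, and call the features \emph{trigonometric} if $\Omega\subset i\R^n$.

Let $g_{\ba}=\ba^\top\bb$, and let $K\subset\R^n$ be the closed ball of radius $D$ about the origin. A \emph{pair} $(\ba,\mu)$ consists of a unit vector $\ba\in\R^N$ and a probability measure $\mu$ on $K\cap\{g_{\ba}=0\}$, called the design. Both are unknown. We observe
\[
\by_l=\bx_l+\be_l,\qquad\bx_l\sim\mu,\qquad\be_l\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\qquad l=1,\dots,L,
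\]
with all $\bx_l$ and $\be_l$ independent. The matrix $\bM_\mu=\int\bb\bb^\top d\mu$ annihilates $\ba$. We call its second smallest eigenvalue the \emph{gap}.

\subsection{The Optimal Asymptotic Variance}

Fix a reference pair $(\ba^*,\mu^*)$. Write $g=g_{\ba^*}$, and let $\Omega^*\subset\Omega$ be the set of frequencies of $g$.

\begin{assumption}\label{as:reg}
(a) The support of $\mu^*$ lies in the interior of $K$, and $\nabla g\ne0$ on it.
(b) The gap of $\mu^*$ is positive.
(c) Every entire function that vanishes on $\supp\mu^*$ is the product of $g$ and an entire function.
\end{assumption}

Given (a), part (c) holds if the zero set of $g$ in $\C^n$ is irreducible and $\supp\mu^*$ contains a relatively open piece of the real surface. Indeed, an entire function vanishing on that piece vanishes on the nearby complex zero set. It then vanishes on the whole zero set, along which $g$ has multiplicity one. Section~\ref{sec:ex} verifies the assumption for two families of surfaces.

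Let $\mathcal P_r$ be the set of pairs with $\|\ba-\ba^*\|\le r$ and with $\mu$ within Wasserstein distance $r$ of $\mu^*$. The \emph{asymptotic variance} of a sequence of unit-vector estimators $\hat\ba_L$ is
\begin{equation}\label{eq:risk}
\lim_{r\to0}\ \limsup_{L\to\infty}\ \sup_{(\ba,\mu)\in\mathcal P_r}L\EX\,d(\hat\ba_L,\ba)^2 .
\end{equation}
Let $V(\sigma)$ be its infimum over all estimators. Define $V_{\rm u}(\sigma)\ge V(\sigma)$ in the same way, but with the supremum also taken over an unknown noise variance $s\in[\sigma^2-r,\sigma^2+r]$. Let $V_{\rm RF}(\sigma)$ be the value of \eqref{eq:risk} for RAIN-FIT \cite[Algorithm 2]{rain}, run with the true $\sigma$.

\begin{problem}
Determine how $V$, $V_{\rm u}$ and $V_{\rm RF}$ grow with $\sigma$.
\end{problem}

\section{Noise Compensation with Instruments}

\subsection{Motivation}

We say that $T$ \emph{compensates} $G$ if $\EX T(\bx+\be)=G(\bx)$ for all $\bx\in\R^n$. For $0\le\alpha<1$, a Gaussian integral shows that $\exp(\bo\cdot\bx+\alpha\|\bx\|^2/(2\sigma^2))$ is compensated by
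\begin{equation}\label{eq:closed}
(1+\alpha)^{-n/2}\exp\left(\frac1{1+\alpha}\Big[\frac{\alpha\|\by\|^2}{2\sigma^2}+\bo\cdot\by-\frac{\sigma^2}2\,\bo\cdot\bo\Big]\right).
\end{equation}

\begin{example}
Let $g=x_2-\sin x_1$. RAIN-FIT compensates $g\sin x_1$. This product contains $\cos2x_1$, which must be amplified by $e^{2\sigma^2}$. However, every multiple of $g$ vanishes on the curve. By \eqref{eq:closed} in one variable, the multiple $g\exp(\alpha x_1^2/(2\sigma^2))$ is compensated by
\[
\frac1{\sqrt{1+\alpha}}\exp\Big(\frac{\alpha y_1^2}{2(1+\alpha)\sigma^2}\Big)\Big[y_2-e^{\sigma^2/(2+2\alpha)}\sin\frac{y_1}{1+\alpha}\Big].
\]
This has finite variance for $\alpha<1$, and its amplification approaches $e^{\sigma^2/4}$ as $\alpha\to1$. We will see that no method improves on this exponent.
\end{example}

\subsection{Compensation of Entire Functions}

For an entire function $G$ and $\bx\in\R^n$, define
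\[
\|G\|_{\bx}^2=(\pi\sigma^2)^{-n}\int_{\C^n}|G(\bz)|^2e^{-\|\bz-\bx\|^2/\sigma^2}d\bz .
\]
Bargmann's theorem \cite{barg} states that $T\mapsto T*\varphi_{\sigma^2}$, continued analytically, is a unitary map from $L^2(\mathcal N(\bx,\sigma^2\mathbf I))$ onto the entire functions with $\|G\|_{\bx}<\infty$. These functions satisfy
\begin{equation}\label{eq:point}
|G(\bz)|\le\|G\|_{\bx}\,e^{\|\bz-\bx\|^2/(2\sigma^2)} .
\end{equation}
We write $G^\sharp$ for the preimage of $G$. By uniqueness of Laplace transforms, it does not depend on $\bx$. Thus $G^\sharp$ compensates $G$, and
\begin{equation}\label{eq:iso}
\EX|G^\sharp(\bx+\be)|^2=\|G\|_{\bx}^2 .
\end{equation}

Algorithm~\ref{alg} takes a vector $\bh=[h_1,\dots,h_N]^\top$ of entire functions that are real on $\R^n$, which we call \emph{instruments}. Since compensation is unique, the choice $\bh=\bb$ is RAIN-FIT.

\begin{algorithm}[h]
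\caption{Compensated fitting with instruments}\label{alg}
\begin{algorithmic}[1]
\State Input: the samples $\by_1,\dots,\by_L$, the noise level $\sigma$ and the instruments $\bh$.
\State Form $\hat\bA=\frac1L\sum_l(\bh\bb^\top)^\sharp(\by_l)$.
\State Return a unit vector $\hat\ba_L$ that minimizes $\|\hat\bA\hat\ba_L\|$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:alg}
Suppose that $(\ba,\mu)$ has gap at least $\lambda>0$ and that $\max_K\|\bh-\bb\|\max_K\|\bb\|\le\lambda/2$. Then Algorithm~\ref{alg} satisfies
\[
\EX\,d(\hat\ba_L,\ba)^2\le\frac{32}{\lambda^2L}\sup_{\bx\in K}\sum_{i,j}\|h_ib_j\|_{\bx}^2 .
\]
\end{lemma}

\begin{proof}
The matrix $\bA=\EX\hat\bA=\int\bh\bb^\top d\mu$ satisfies $\bA\ba=0$ and $\|\bA-\bM_\mu\|\le\lambda/2$. Let $\bv$ be the component of $\hat\ba_L$ orthogonal to $\ba$. Since $\|\hat\bA\hat\ba_L\|\le\|\hat\bA\ba\|\le\|\hat\bA-\bA\|$, we have
\[
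\tfrac\lambda2\|\bv\|\le\|\bA\hat\ba_L\|\le2\|\hat\bA-\bA\| .
\]
Now use $d(\hat\ba_L,\ba)^2\le2\|\bv\|^2$, independence and \eqref{eq:iso}.
\end{proof}

\subsection{The Exponent of a Frequency Set}

For a nonempty finite set $\Lambda\subset\C^n$, define
\begin{equation}\label{eq:kappa}
\kappa(\Lambda)=\sup_{\bo(\cdot)}\ \sum_{k\ge1}\|\hat\bo_k\|^2,\qquad\hat\bo_k=\langle\bo(\theta)e^{-ik\theta}\rangle .
\end{equation}
The supremum is over all measurable maps $\bo:[-\pi,\pi]\to\Lambda$, which we call \emph{loops}. Let $R(\Lambda)$ be the radius of the smallest ball that contains $\Lambda$, and put $H_\Lambda(\bz)=\max_{\bo\in\Lambda}\re(\bo\cdot\bz)$.

A \emph{disc} is a holomorphic map $\bff$ from a neighborhood of the closed unit disc to $\C^n$, with $\bff(0)=0$. Inside angle brackets, $\bff$ is evaluated at $e^{i\theta}$.

\begin{lemma}\label{le:kappa}
(a) $\kappa(\Lambda)=\sup_{\bff}\langle2H_\Lambda(\bff)-\|\bff\|^2\rangle$, where the supremum is over all discs. It is unchanged if we require $\langle\|\bff\|^2\rangle\le\kappa(\Lambda)$.

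(b) $R(\Lambda)^2/2\le\kappa(\Lambda)\le R(\Lambda)^2$. If $\Lambda\subset\R^n$ or $\Lambda\subset i\R^n$, then $\kappa(\Lambda)=R(\Lambda)^2/2$.
\end{lemma}

\begin{proof}
(a) For every loop and every disc $\bff=\sum_{k\ge1}\bff_k\zeta^k$,
\[
\langle H_\Lambda(\bff)\rangle\ge\re\langle\bo(-\theta)\cdot\bff\rangle=\re\sum_{k\ge1}\hat\bo_k\cdot\bff_k .
\]
For a given disc, equality holds for a loop that selects a maximizer in $H_\Lambda$. Since $2\re(\hat\bo_k\cdot\bff_k)-\|\bff_k\|^2\le\|\hat\bo_k\|^2$, the supremum is at most $\kappa(\Lambda)$. Conversely, for a given loop, take $\bff_k=\overline{\hat\bo_k}$ for $k\le m$ and $\bff_k=0$ otherwise, and let $m\to\infty$.

(b) The variance of a loop is $\sum_{k\ne0}\|\hat\bo_k\|^2$, and it is at most $R(\Lambda)^2$. Some loop attains this value, because the center of the smallest ball is a convex combination of points of $\Lambda$ on its boundary. Either that loop or its reversal has at least half of its variance in the modes $k\ge1$. If $\Lambda$ is real or imaginary, then $\|\hat\bo_k\|=\|\hat\bo_{-k}\|$ for every loop.
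\end{proof}

Since the features are real, $\Omega$ and $\Omega^*$ are closed under conjugation. For trigonometric features they are therefore symmetric about the origin, and $\kappa(\Omega)=\rho^2/2$.

\subsection{Construction of the Instruments}

Good instruments resemble the features on $K$, and they are small in the complex directions where the features are large.

\begin{lemma}\label{le:inst}
Fix a nonempty $\Lambda\subset\Omega$ and $\delta>0$. For every $\sigma\ge1$ there are instruments with the following properties, where $C$ and $p$ may depend on $\delta$.
\begin{itemize}
\item[(a)] $\|h_i-b_i\|_{C^2(K)}\le\delta$.
\item[(b)] If $\ba\in\R^N$ is a unit vector and the frequencies of $g_{\ba}$ lie in $\Lambda$, then $\|h_ig_{\ba}\|_{\bx}^2\le C\sigma^pe^{\kappa(\Lambda)\sigma^2}$ for all $\bx\in K$.
\item[(c)] For some $s_1>\sigma^2$, all the integrals $\int_{\C^n}|h_ib_j|^2e^{-\|\bz\|^2/s_1}d\bz$ are finite.
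\end{itemize}
\end{lemma}

\begin{proof}
Write $H=H_\Lambda$ and $\kappa=\kappa(\Lambda)$. Poletsky's theorem \cite{pol} states that, for continuous $F:\C^n\to\R$, the function $\bw\mapsto\inf_{\bff}\langle F(\bw+\bff)\rangle$ is plurisubharmonic or identically $-\infty$. For $F=\|\cdot\|^2/2-H$, this function is
\[
u(\bw)=\tfrac12\|\bw\|^2+\inf_{\bff}\big\langle\tfrac12\|\bff\|^2-H(\bw+\bff)\big\rangle .
\]
The infimum is $\rho$-Lipschitz in $\bw$, and it equals $-\kappa/2$ at the origin by Lemma~\ref{le:kappa}. Taking $\bff=0$ gives $u\le F$. Hence $U(\bz)=\sigma^2u(\bz/\sigma^2)+\kappa\sigma^2/2$ is plurisubharmonic, and
\begin{equation}\label{eq:U}
|U(\bz)|\le\rho\|\bz\|+\tfrac12\|\bz\|^2,\qquad
2U(\bz)\le\frac{\|\bz\|^2}{\sigma^2}-2H(\bz)+\kappa\sigma^2 .
\end{equation}

Put $\alpha=1-\sigma^{-2}$ and $D_1=D+1$. For an integer $k$ to be chosen, consider the plurisubharmonic weight
\[
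\Phi=2\alpha U+2k\log^+(\|\bz\|/D_1).
\]
Fix a smooth function $\chi$ that equals $1$ for $\|\bz\|\le2D_1$ and $0$ for $\|\bz\|\ge3D_1$. H\"ormander's theorem \cite[Theorem 4.4.2]{hor}, which holds for every plurisubharmonic weight on $\C^n$, gives a solution of $\bar\partial E_i=\bar\partial(\chi b_i)$ with
\[
\int|E_i|^2e^{-\Phi}(1+\|\bz\|^2)^{-2}d\bz\le\int|b_i|^2\|\bar\partial\chi\|^2e^{-\Phi}d\bz\le C4^{-k}.
\]
By the first bound in \eqref{eq:U}, this $C$ depends on neither $\sigma$ nor $k$. On $\|\bz\|\le D_1$, the function $E_i$ is holomorphic and $|\Phi|\le C$. Cauchy's estimates give $\|E_i\|_{C^2(K)}\le C2^{-k}$. Fix $k$, independently of $\sigma$, so that this is at most $\delta$. Then $h_i=\chi b_i-E_i$ is entire, satisfies (a), and obeys
\begin{equation}\label{eq:hint}
\int|h_i|^2e^{-2\alpha U}(1+\|\bz\|)^{-2k-4}d\bz\le C .
\end{equation}
Together with \eqref{eq:U}, this gives (c) whenever $\alpha/\sigma^2<1/s_1<1/\sigma^2$.

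For (b), we have $|g_{\ba}(\bz)|\le C(1+\|\bz\|)^me^{H(\bz)}$ for a fixed $m$. With $\bw=\bz/\sigma^2$ and $\bx\in K$, the second bound in \eqref{eq:U} gives
\[
2H(\bz)+2\alpha U(\bz)-\frac{\|\bz-\bx\|^2}{\sigma^2}\le\kappa\sigma^2+2(\rho+D)\|\bw\|-\|\bw\|^2 .
\]
Therefore, by \eqref{eq:hint},
\[
\|h_ig_{\ba}\|_{\bx}^2\le Ce^{\kappa\sigma^2}\sup_{t\ge0}\,(1+\sigma^2t)^{2k+2m+4}e^{2(\rho+D)t-t^2}\le C\sigma^pe^{\kappa\sigma^2}.
\]
Finally, replace $h_i(\bz)$ by $(h_i(\bz)+\overline{h_i(\bar\bz)})/2$. This makes $h_i$ real on $\R^n$. It preserves (a)--(c), because the features are real and the weights in (b) and (c) are invariant under conjugation.
\end{proof}

\begin{example}[Closed-form instruments]\label{ex:trig}
Let the features be trigonometric and let $\Lambda=\Omega$. Choose Taylor polynomials $q_i$ with $\|q_i-b_i\|_{C^2(K)}\le\delta/2$, and set
\[
h_i(\bz)=q_i(\bz)\exp\big(\alpha\,\bz\cdot\bz/(2\sigma^2)\big),\qquad\alpha=1-\sigma^{-2}.
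\]
Property (a) holds for all large $\sigma$. Put $t_1=\|\re\bz\|$ and $t_2=\|\im\bz\|$. For $\bx\in K$, the integrand of $\|h_ib_j\|_{\bx}^2$ is at most a fixed polynomial in $t_1,t_2$ times
\[
\exp\Big(\frac{2Dt_1}{\sigma^2}-\frac{t_1^2}{\sigma^4}\Big)\exp\Big(2\rho t_2-\frac{(1+\alpha)t_2^2}{\sigma^2}\Big).
\]
The integral is thus at most $C\sigma^pe^{\rho^2\sigma^2/(1+\alpha)}$. Since $\sigma^2/(1+\alpha)\le(\sigma^2+1)/2$, property (b) holds. The entries of $(\bh\bb^\top)^\sharp$ are linear combinations of derivatives of \eqref{eq:closed} in $\bo$, of bounded order. For fixed features, Algorithm~\ref{alg} then needs $O(L)$ evaluations of elementary functions and one singular value decomposition.
\end{example}

\section{Optimality Analysis}

\subsection{A Lower Bound for All Estimators}

We first show that a multiple of $g$ with a moderate norm has an exponentially small quotient on $K$. For a function $F$ on $\C^n$, let $\mathcal M F(\bz)$ be the average of $\log|F|$ over the unit ball centered at $\bz$.

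\begin{lemma}\label{le:mean}
If $F$ is a nonzero exponential polynomial with frequency set $\Lambda$, then $\mathcal MF(\bz)\ge H_\Lambda(\bz)-C_F$ for all $\bz\in\C^n$.
\end{lemma}

\begin{proof}
The translates of $F$ span a finite-dimensional space. Give it the norm $\|P\|_\infty=\max_B|P|$, where $B$ is the closed unit ball. Each coefficient of $P$ is a bounded linear functional. For $\bo\in\Lambda$, consider a monomial of top degree in the polynomial attached to $\bo$ in $F$. Translation by $\bz$ multiplies its coefficient by $e^{\bo\cdot\bz}$. Hence $\|F(\bz+\cdot)\|_\infty\ge c_Fe^{H_\Lambda(\bz)}$.

It remains to bound $\mathcal MP(0)$ below when $\|P\|_\infty=1$. By equivalence of norms, $|P|\le A$ on $3B$ for a fixed $A\ge1$. Choose $\bz_1\in B$ with $|P(\bz_1)|=1$. The function $\log(A/|P|)$ is nonnegative and superharmonic on $\bz_1+2B\supset B$, so its average over that ball is at most $\log A$. Its average over $B$ is therefore at most $4^n\log A$.
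\end{proof}

\begin{lemma}\label{le:div}
If $h$ is entire and $\bx_0\in K$, then
\[
\max_K|h|\le Ce^{-\kappa(\Omega^*)\sigma^2/2}\,\|gh\|_{\bx_0}.
\]
\end{lemma}

\begin{proof}
We may assume that $\|gh\|_{\bx_0}=1$. Write $H=H_{\Omega^*}$. Subharmonicity of $\log|h|$, the bound \eqref{eq:point} and Lemma~\ref{le:mean} give
\[
\log|h(\bz)|\le\mathcal M(gh)(\bz)-\mathcal Mg(\bz)\le\frac{(\|\bz\|+D+1)^2}{2\sigma^2}-H(\bz)+C .
\]
Let $\bx\in K$, and let $\bff$ be a disc with $\langle\|\bff\|^2\rangle\le\kappa(\Omega^*)$. The function $\log|h(\bx+\sigma^2\bff(\zeta))|$ is subharmonic in $\zeta$, and $H(\bx+\sigma^2\bff)\ge\sigma^2H(\bff)-\rho D$. Hence
\begin{align*}
\log|h(\bx)|&\le\Big\langle\frac{(\sigma^2\|\bff\|+2D+1)^2}{2\sigma^2}-\sigma^2H(\bff)\Big\rangle+C\\
&\le-\frac{\sigma^2}2\big\langle2H(\bff)-\|\bff\|^2\big\rangle+C .
\end{align*}
The constant does not depend on $\bff$, so Lemma~\ref{le:kappa}(a) completes the proof.
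\end{proof}

\begin{theorem}\label{th:low}
Under Assumptions~\ref{as:feat} and~\ref{as:reg}, there is $c>0$ such that, for every $\sigma\ge1$, every $r>0$ and every sequence of estimators,
\begin{equation}\label{eq:low}
\liminf_{L\to\infty}\ \sup_{(\ba,\mu)\in\mathcal P_r}L\EX\,d(\hat\ba_L,\ba)^2\ge c\,e^{\kappa(\Omega^*)\sigma^2}.
\end{equation}
In particular, $V(\sigma)\ge c\,e^{\kappa(\Omega^*)\sigma^2}$.
\end{theorem}

\begin{proof}
\emph{Step 1: one-parameter submodels.} Fix a unit vector $\bv\perp\ba^*$, and let $\ba_t=\ba^*\cos t+\bv\sin t$. By the implicit function theorem and compactness, for small $|t|$ every $\bx\in\supp\mu^*$ can be moved in the direction $\nabla g(\bx)$ to a zero $X_t(\bx)\in K$ of $g_{\ba_t}$. The motion is smooth, and $X_0(\bx)=\bx$. Its initial velocity $\boldsymbol\xi$ satisfies $\boldsymbol\xi\cdot\nabla g=-g_{\bv}$.

Let $q$ be a bounded real function with $\int q\,d\mu^*=0$. Let $\mu_t$ be the image of $(1+tq)\mu^*$ under $X_t$. For small $|t|$, the pair $(\ba_t,\mu_t)$ belongs to $\mathcal P_r$, and an observation has density
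\[
p_t(\by)=\int\varphi_{\sigma^2}(\by-X_t(\bx))\,(1+tq(\bx))\,d\mu^*(\bx).
\]
For fixed $q$ and $\sigma$, the score $\partial_t\log p_t$ is $O(1+\|\by\|)$ uniformly in small $t$, so the Fisher information is continuous. At $t=0$ the score is $S+S_q$, where
\[
p_0S=\int\boldsymbol\xi\cdot\nabla_{\bx}\varphi_{\sigma^2}(\by-\bx)\,d\mu^*,\qquad
p_0S_q=\int q(\bx)\,\varphi_{\sigma^2}(\by-\bx)\,d\mu^* .
\]

The function $\psi(\ba)=(\ba\cdot\ba^*)(\ba\cdot\bv)$ is even and $1$-Lipschitz on the unit ball. Thus $d(\hat\ba_L,\ba_t)\ge|\psi(\hat\ba_L)-\frac12\sin2t|$. For a smooth prior $\pi$ of compact support, the van Trees inequality \cite{gl} bounds the Bayes risk for $\frac12\sin2t$ below by $(\int\cos2t\,d\pi)^2/(L\int I_t\,d\pi+I_\pi)$. Here $I_t$ and $I_\pi$ are the Fisher informations of the model and of the prior. Let $L\to\infty$, shrink the prior to $t=0$, and then optimize over $q$. The left side of \eqref{eq:low} is at least $1/I$, where
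\[
I=\inf_q\|S+S_q\|_{L^2(p_0)}^2 .
\]
We may assume that $I>0$.

\emph{Step 2: the efficient score compensates a multiple of $g$.} Let $T$ be the projection of $S$ onto the orthogonal complement of all the $S_q$ in $L^2(p_0)$. Since $S$ and the $S_q$ have mean zero, so does $T$. Moreover,
\[
I=\int T^2p_0=\int TSp_0 .
\]
Since $p_0$ is a mixture, some $\bx_0\in K$ satisfies $\EX T(\bx_0+\be)^2\le I$. By Bargmann's theorem, $G=T*\varphi_{\sigma^2}$ is entire and $\|G\|_{\bx_0}^2\le I$.

Fubini's theorem gives $\int G\,d\mu^*=0$ and $\int Gq\,d\mu^*=\int TS_qp_0=0$ for every $q$ as above. Thus $G$ vanishes on $\supp\mu^*$. By Assumption~\ref{as:reg}(c), $G=gh$ with $h$ entire.

\emph{Step 3: the information is small.} On $\supp\mu^*$ we have $\nabla G=h\nabla g$. Hence, by Lemma~\ref{le:div},
\[
I=\int TSp_0=\int\boldsymbol\xi\cdot\nabla G\,d\mu^*=-\int hg_{\bv}\,d\mu^*\le Ce^{-\kappa(\Omega^*)\sigma^2/2}\sqrt I .
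\]
The interchange of integrals is justified by the Cauchy--Schwarz inequality and $T\in L^2(p_0)$. We conclude that $1/I\ge c\,e^{\kappa(\Omega^*)\sigma^2}$.
\end{proof}

\subsection{Matching Upper Bounds}

\begin{theorem}\label{th:up}
Let Assumption~\ref{as:feat} hold and let $\sigma\ge1$.
\begin{itemize}
\item[(a)] Suppose that $\sigma$ is known, and fix $\lambda>0$. There are instruments for which Algorithm~\ref{alg} satisfies
\[
\EX\,d(\hat\ba_L,\ba)^2\le C\sigma^pe^{\kappa(\Omega)\sigma^2}/L
\]
for every $L\ge1$ and every pair with gap at least $\lambda$. Here $C$ and $p$ may depend on $\lambda$. For trigonometric features and large $\sigma$, the instruments of Example~\ref{ex:trig} suffice.
\item[(b)] Under Assumption~\ref{as:reg}, $V(\sigma)\le V_{\rm u}(\sigma)\le C\sigma^pe^{\kappa(\Omega^*)\sigma^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{le:alg} and Lemma~\ref{le:inst}, with $\Lambda=\Omega$ and $\delta$ small.

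For (b), write the coefficient vector as a positive multiple of $\ba^*+\bv$ with $\bv\perp\ba^*$. The unknown parameter is $\bn=(\bv,s)$, near $\bn^*=(\mathbf 0,\sigma^2)$.

\emph{Step 1: choice of instruments.} Consider the linear map
\[
\mathbf J(\bv,\tau)=\int\Big[\bh\,g_{\bv}-\frac\tau2\Delta(\bh g)\Big]d\mu^* .
\]
It is injective when $\bh=\bb$. Indeed, its component along $\ba^*$ is then $-\tau\int\|\nabla g\|^2d\mu^*$, and for $\tau=0$ it equals $\bM_{\mu^*}\bv$. We can therefore fix $\delta,c_0>0$, independent of $\sigma$, so that the instruments of Lemma~\ref{le:inst} with $\Lambda=\Omega^*$ give $\mathbf J$ a smallest singular value of at least $2c_0$.

\emph{Step 2: compensation at nearby variances.} By Lemma~\ref{le:inst}(c) and Bargmann's theorem at variance $s_1$, we have $\bh\bb^\top=\bT_{s_1}*\varphi_{s_1}$ for a matrix $\bT_{s_1}$ with entries in $L^2(\varphi_{s_1})$. For $s<s_1$, put $\bT_s=\bT_{s_1}*\varphi_{s_1-s}$. This matrix compensates $\bh\bb^\top$ at variance $s$. For $s$ in a small interval $\mathcal S$ around $\sigma^2$ and $0\le j\le2$, the Cauchy--Schwarz inequality gives
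\[
\|\partial_s^j\bT_s(\by)\|^2\le C_\sigma\int\frac{|\partial_s^j\varphi_{s_1-s}(\by-\by')|^2}{\varphi_{s_1}(\by')}\,d\by'\le C_\sigma(1+\|\by\|)^8e^{\|\by\|^2/(s_1+s)} .
\]
Let $W(\by)$ be the supremum of $\|\partial_s^j\bT_s(\by)\|$ over these $s$ and $j$. Since $s_1>\sigma^2$, we can shrink $\mathcal S$ so that $\EX W(\by)^\beta\le C_\sigma$ for some $\beta>2$, uniformly over designs on $K$ and noise variances in $\mathcal S$.

\emph{Step 3: the estimator.} Define
\[
\Psi(\bn)=\frac1L\sum_l\bT_s(\by_l)(\ba^*+\bv),
\]
and let $\hat\bn$ minimize $\|\Psi\|$ over a closed ball $\mathcal B$ of small radius $r_0$ about $\bn^*$. By the heat equation, the expectation of the Jacobian $\Psi'(\bn^*)$ under the reference model is $\mathbf J$. By dominated convergence, this expectation is continuous in the design and the noise variance. On $\mathcal B$, we also have
\[
\|\Psi'(\bn)-\Psi'(\bn^*)\|\le\frac{Cr_0}L\sum_lW(\by_l).
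\]
Choose $r_0$ small, depending on $\sigma$, and then $r$ small. The Marcinkiewicz--Zygmund and Markov inequalities show that $\|\Psi'-\mathbf J\|\le c_0$ throughout $\mathcal B$, except with probability $O(L^{-\beta/2})=o(1/L)$. This is uniform over the neighborhood of radius $r$.

Outside the exceptional event, the true parameter $\bn$ satisfies
\[
c_0\|\hat\bn-\bn\|\le\|\Psi(\hat\bn)-\Psi(\bn)\|\le2\|\Psi(\bn)\| .
\]
Let $\hat\ba_L$ be the normalization of $\ba^*+\hat\bv$. Then $d(\hat\ba_L,\ba)\le\min(\|\hat\bv-\bv\|,\sqrt2)$. The summands of $\Psi(\bn)$ have mean zero, so
\[
L\EX\,d(\hat\ba_L,\ba)^2\le4c_0^{-2}\EX\|\bT_s(\by)(\ba^*+\bv)\|^2+o(1).
\]
As $r\to0$, the expectation on the right tends to $\sum_i\int\|h_ig\|_{\bx}^2d\mu^*$, by dominated convergence and \eqref{eq:iso}. Lemma~\ref{le:inst}(b) completes the proof.
\end{proof}

Theorems~\ref{th:low} and~\ref{th:up} prove \eqref{eq:main} with $\kappa=\kappa(\Omega^*)$. The estimator in part (b) searches near the reference values, as the local criterion \eqref{eq:risk} permits. The estimator in part (a) uses no reference surface, and it has the optimal exponent whenever $\kappa(\Omega^*)=\kappa(\Omega)$.

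\subsection{Comparison With RAIN-FIT}

\begin{assumption}\label{as:gen}
Some $\bo\in\Omega$ with $\|\bo\|=\rho$ is a frequency both of $g$ and of $g_{\bv}$ for some unit vector $\bv\perp\ba^*$.
\end{assumption}

This is the meaning of ``generic coefficients'' above. For a fixed $\bo$ of length $\rho$, the condition fails only if the proper subspace $\{\ba:\ba^\top\mathbf p_{\bo}=0\}$ contains $\ba^*$ or equals its orthogonal complement.

\begin{theorem}\label{th:rain}
Under Assumptions~\ref{as:feat}--\ref{as:gen}, for every $\sigma\ge1$,
\[
c\,e^{4\rho^2\sigma^2}\le V_{\rm RF}(\sigma)\le C\sigma^pe^{4\rho^2\sigma^2}.
\]
The exponent $4\rho^2$ is at least $4\kappa(\Omega^*)$. For trigonometric features, it equals $8\kappa(\Omega^*)$.
\end{theorem}

\begin{proof}
We have $|b_ib_j|\le C(1+\|\bz\|)^{2m}e^{2\rho\|\bz\|}$, and hence $\|b_ib_j\|_{\bx}^2\le C\sigma^pe^{4\rho^2\sigma^2}$ for $\bx\in K$. The gap is bounded below on $\mathcal P_r$ for small $r$. Lemma~\ref{le:alg} with $\bh=\bb$ gives the upper bound.

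For the lower bound, work at the reference pair. Zero is a simple eigenvalue of $\bM_{\mu^*}$. By first-order eigenvector perturbation and the central limit theorem, $\sqrt L(\pm\hat\ba_L-\ba^*)$ converges in law to $-\bM_{\mu^*}^+\mathbf Z$. Here $\bM_{\mu^*}^+$ is the pseudoinverse, and $\mathbf Z$ is centered Gaussian with the covariance of $(g\bb)^\sharp(\by)$. With $\bv$ as in Assumption~\ref{as:gen}, Fatou's lemma and \eqref{eq:iso} give
\[
V_{\rm RF}(\sigma)\ge\EX\|\bM_{\mu^*}^+\mathbf Z\|^2\ge c\EX(\bv\cdot\mathbf Z)^2=c\int\|gg_{\bv}\|_{\bx}^2\,d\mu^* .
\]
Since $\bo$ has maximal length, $\bo+\bo$ is the only way to write $2\bo$ as a sum of two elements of $\Omega$. Thus $2\bo$ is a frequency of $gg_{\bv}$. Apply Lemma~\ref{le:mean} and \eqref{eq:point} at $\bz=2\sigma^2\bar\bo$. For every $\bx\in K$, this gives
\[
4\rho^2\sigma^2-C\le\log\|gg_{\bv}\|_{\bx}+\frac{(2\rho\sigma^2+D+1)^2}{2\sigma^2}.
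\]
Hence $\|gg_{\bv}\|_{\bx}^2\ge c\,e^{4\rho^2\sigma^2}$.

The last two claims follow from Lemma~\ref{le:kappa}(b). Indeed, $R(\Omega^*)\le\rho$, with equality in the trigonometric case because $\pm\bo\in\Omega^*$.
\end{proof}

\begin{remark}
Theorem~\ref{th:low} takes $L\to\infty$ at fixed $\sigma$, and we do not estimate how large $L$ must be. It is not a bound on the sample size needed for a fixed accuracy. If one accepts a fixed bias, one can replace $\bb\bb^\top$ on $K$ by a polynomial approximation, whose compensation has variance polynomial in $\sigma$.
\end{remark}

\begin{remark}
The exponential lower bound does not extend to the uniform noise used in the experiments of \cite{rain}. Let $\be$ be uniform on $[-u,u]^n$ with $u>D+1$. Let $\chi$ be a smooth cutoff that equals $1$ on $K$ and vanishes outside the ball of radius $D+1$. Integration in each coordinate shows that $(2u)^n\partial_1\cdots\partial_n(\chi b_ib_j)(\by-u\mathbf 1)$ has mean $b_i(\bx)b_j(\bx)$ for $\bx\in K$. Its second moment is $O(u^n)$. The proof of Lemma~\ref{le:alg} then gives mean squared error $O(u^n/L)$ at any fixed positive gap.
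\end{remark}

\section{Explicit Surfaces}\label{sec:ex}

In both examples, $\mu^*$ is any design in the interior of $K$ whose support contains a relatively open piece of the surface.

\subsection{Periodic Surfaces of Any Order and Dimension}

Let $n\ge2$ and $\gamma\ge1$ be integers. Take the constant and the functions $\cos(\mathbf k\cdot\bx)$ and $\sin(\mathbf k\cdot\bx)$, for one vector from each pair $\pm\mathbf k\in\mathbb Z^n$ with $0<\|\mathbf k\|_1\le\gamma$. Then $\rho=\gamma$. Let $g$ be proportional to
\[
\cos\gamma x_1+\dots+\cos\gamma x_n-\tfrac12 .
\]

The gradient has no zero on the complex zero set $Z$, since the sum of cosines is an integer at every critical point. To prove that $Z$ is connected, rescale to $\gamma=1$ and put $w(\bz')=\frac12-\sum_{j<n}\cos z_j$. The dense part of $Z$ where $\cos z_n\ne\pm1$ is a covering of the connected set $\{w\ne\pm1\}\subset\C^{n-1}$. It is the pullback under $w$ of the connected covering $\cos:\C\setminus\pi\mathbb Z\to\C\setminus\{\pm1\}$. It therefore suffices to show that $w$ is surjective on fundamental groups.

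Fix $z_j=\pi/2$ for $1<j<n$, and start at $z_1=\pi/3$, where $w=0$. As $z_1$ moves to $2\pi/3$, the value $w$ traverses $[0,1]$. As $z_1$ instead moves to $0$ and then to $i\operatorname{arccosh}(3/2)$, it traverses $[-1,0]$. At both endpoints $\partial w/\partial z_1\ne0$. Circling them gives the two generators of $\pi_1(\C\setminus\{\pm1\})$. Thus $Z$ is irreducible, and Assumption~\ref{as:reg}(a),(c) holds.

If $g_{\ba}$ vanishes on $\supp\mu^*$, then $g_{\ba}=gh$ with $h$ entire. Since $H_\Omega=H_{\Omega^*}$ and $|g_{\ba}|\le Ce^{H_\Omega}$, Lemma~\ref{le:mean} gives $\log|h|\le\mathcal Mg_{\ba}-\mathcal Mg\le C$. So $h$ is constant, and the gap is positive. Assumption~\ref{as:gen} holds with $g_{\bv}=\sin\gamma x_1$. As $\sigma\to\infty$, we obtain
\[
\log V(\sigma)=\tfrac12\gamma^2\sigma^2+O(\log\sigma),\qquad\log V_{\rm RF}(\sigma)=4\gamma^2\sigma^2+O(\log\sigma).
\]

\subsection{Mode Shapes of a Beam}

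For $\nu>0$, take the features $1$, $x_2$, $\cos\nu x_1$, $\sin\nu x_1$ and $e^{\pm\nu x_1}$. Consider the curve
\[
x_2=Q(x_1)=A_1\cos\nu x_1+A_2\sin\nu x_1+A_3e^{\nu x_1}+A_4e^{-\nu x_1},\qquad A_1A_2A_3A_4\ne0 .
\]
Its complex zero set is a graph, so it is smooth and irreducible. A combination of features that vanishes on the design must be a constant multiple of $x_2-Q(x_1)$, so the gap is positive. Assumption~\ref{as:gen} holds with $g_{\bv}$ proportional to $A_1x_2+\cos\nu x_1$. RAIN-FIT therefore has exponent $4\nu^2$.

\begin{theorem}
For this curve,
\[
\kappa(\Omega^*)=\Big(\frac12+\frac{4G_{\rm Cat}}{\pi^2}\Big)\nu^2\approx0.8712\,\nu^2,\qquad G_{\rm Cat}=\sum_{m\ge0}\frac{(-1)^m}{(2m+1)^2}.
\]
\end{theorem}

\begin{proof}
Identify $\Omega^*$ with $\{0,\pm\nu,\pm i\nu\}\subset\C$. After a rotation by $\pi/4$, every loop has the form $\nu(X+iY)/\sqrt2$, with real functions $|X|,|Y|\le1$. Let $\tilde X$ be the conjugate function, whose Fourier coefficients are $-i\operatorname{sgn}(k)\hat X_k$. Parseval's identity gives
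\begin{equation}\label{eq:beam}
\sum_{k\ge1}|\hat\omega_k|^2=\frac{\nu^2}2\Big(\frac{\Var X+\Var Y}2+\langle\tilde XY\rangle\Big)\le\frac{\nu^2}2\big(1+\langle|\tilde X|\rangle\big).
\end{equation}

We bound $\langle|\tilde X|\rangle$ by a classical subordination argument. If $X$ is not constant, the holomorphic extension of $X+i\tilde X$ maps the unit disc into the strip $|\re z|<1$. Let $X_t$ equal $1$ for $|\theta|<t$ and $-1$ otherwise, with $t\in(0,\pi)$ chosen so that $\langle X_t\rangle=\langle X\rangle$. The extension of $X_t+i\tilde X_t$ is a conformal map onto the strip, with the same value at the origin. Since $|\im z|$ is subharmonic, Littlewood's subordination theorem \cite{duren} gives $\langle|\tilde X|\rangle\le\langle|\tilde X_t|\rangle$. The function
\[
\tilde X_t(\theta)=\frac4\pi\sum_{k\ge1}\frac{\sin kt\,\sin k\theta}k=\frac2\pi\log\left|\frac{\sin((\theta+t)/2)}{\sin((\theta-t)/2)}\right|
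\]
has the sign of $\sin\theta$. Hence
\[
\langle|\tilde X_t|\rangle=\frac8{\pi^2}\sum_{k\ge1,\ k\text{ odd}}\frac{\sin kt}{k^2}.
\]
The derivative in $t$ is $4\pi^{-2}\log\cot(t/2)$. The maximum is therefore attained at $t=\pi/2$ and equals $8G_{\rm Cat}/\pi^2$. Equality holds here and in \eqref{eq:beam} for the admissible loop $X=\operatorname{sgn}\cos\theta$, $Y=\operatorname{sgn}\sin\theta$.
\end{proof}

\section{Conclusion}

For Gaussian noise, bounded designs and surfaces that satisfy Assumption~\ref{as:reg}, the optimal asymptotic variance is $e^{\kappa(\Omega^*)\sigma^2}$ up to a power of $\sigma$. The exponent depends only on the frequencies of the true surface. It is unaffected by the design, by superfluous features, and by local uncertainty about the noise variance. It is positive as soon as the surface has two distinct frequencies. For generic coefficients, the exponent of RAIN-FIT is at least four times the optimum, and for trigonometric features it is exactly eight times the optimum. The exact power of $\sigma$, and the sample size at which the lower bound takes effect, remain open.

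\end{document}
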